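\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{hypothesis}[thm]{Hypothesis}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\occ}{occ}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\title{Value of a zero-sum stochastic differential game\\ in Lipschitz feedback controls, and unrectifiability\\ of the zeros of the diffusion}
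\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite horizon zero-sum stochastic differential games in which both players use Lipschitz feedback controls. The data are bounded and Lipschitz, the control sets are compact and convex, and the diffusion coefficient $\sigma$ may degenerate arbitrarily. We first prove a converse to the verification theorem: the upper value is the infimum of the classical supersolutions of the upper Bellman--Isaacs equation, and symmetrically for the lower value. These envelopes can differ from the viscosity solutions. For $\sigma$ depending on the state only, we then show that all games with this diffusion coefficient which satisfy Isaacs' condition have a value if and only if the zero set of $\sigma$ is purely unrectifiable, that is, meets every Lipschitz curve in a set of zero length. With a single player and a given initial condition, nearly optimal Lipschitz feedback controls exist whatever the zeros of $\sigma$.
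\end{abstract}

\section{Introduction and problem formulation}\label{Intro}

The purpose of this paper is to determine the diffusion coefficients for which a zero-sum stochastic differential game (SDG), played with Lipschitz feedback controls, has a value.

The question arises from the verification theorem of Ciccarella and Russo \cite[Theorem 3.23]{CR}. Their players use Borel functions of the time and the current state, and every pair of such functions must generate a unique strong solution. This holds for a non-degenerate diffusion. In \cite[Remark 3.26]{CR} two extensions are indicated. One concerns a scalar diffusion coefficient with a single zero. The other, for general degeneracy, restricts both players to Lipschitz feedback controls. In each case the Bellman--Isaacs (BI) equation is assumed to have a solution of class $C^{0,1}$, which degenerate equations often lack. Without that assumption, what are the upper and lower values of the Lipschitz game? And on which sets may the diffusion vanish, if they are to coincide?

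We now formulate the game. Let $T\in\,]0,\infty[$ and $Q=[0,T]\times\R^d$. Let $W$ be an $m$-dimensional Brownian motion on a stochastic basis $(\Omega,\cF,(\cF_s)_{s\in[0,T]},\PP)$ with the usual conditions. The control sets $U_1,U_2$ are compact and convex, and $U=U_1\times U_2$. We denote by $\cA_i$ the set of Lipschitz maps $z_i:Q\to U_i$, with no bound imposed on the Lipschitz constant. For $(t,x)\in Q$ and $z_i\in\cA_i$ the state is the solution of
\begin{equation}\label{state}
dy(s)=f(s,y(s),u(s))\,ds+\sigma(s,y(s),u(s))\,dW_s,\qquad y(t)=x,
\end{equation}
where $u(s)=(z_1(s,y(s)),z_2(s,y(s)))$. Player 1 maximizes, and Player 2 minimizes,
\begin{equation}\label{payoff}
J(t,x;z_1,z_2)=\E\Big[\int_t^T l(s,y(s),u(s))\,ds+g(y(T))\Big].
\end{equation}
The data are bounded and Lipschitz, see Hypothesis \ref{HData}.

\begin{dfn}\label{DValues}
The \textbf{upper} and \textbf{lower values} are
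\[
V^+(t,x)=\inf_{z_2\in\cA_2}\sup_{z_1\in\cA_1}J(t,x;z_1,z_2),\qquad
V^-(t,x)=\sup_{z_1\in\cA_1}\inf_{z_2\in\cA_2}J(t,x;z_1,z_2).
\]
The game \textbf{has a value} at $(t,x)$ if these two numbers are equal.
\end{dfn}

For $u=(u_1,u_2)\in U$ and a smooth function $\phi$, whose gradient $\partial_x\phi$ is a row vector, we set
\begin{gather*}
\cL^u\phi=\partial_s\phi+\tfrac12\Tr[\sigma\sigma^\top(\cdot,u)\,\partial_{xx}\phi]+\partial_x\phi\, f(\cdot,u),\\
F^+[\phi]=\min_{u_2}\max_{u_1}\big(\cL^u\phi+l(\cdot,u)\big),\qquad
F^-[\phi]=\max_{u_1}\min_{u_2}\big(\cL^u\phi+l(\cdot,u)\big).
\end{gather*}
The upper and lower BI equations are
\begin{equation}\label{BI}
F^\pm[v]=0\quad\text{on }[0,T[\times\R^d,\qquad v(T,\cdot)=g.
\end{equation}
We write $v^\pm$ for their bounded viscosity solutions.

\begin{dfn}
\textbf{Isaacs' condition} holds if $F^+[\phi]=F^-[\phi]$ for every smooth $\phi$.
\end{dfn}

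The answer to the second question uses a notion from geometric measure theory. Let $\cH^1$ be the one-dimensional Hausdorff measure.

\begin{dfn}
A set $Z\subset\R^d$ is \textbf{purely unrectifiable} if $\cH^1(Z\cap\gamma(\R))=0$ for every Lipschitz map $\gamma:\R\to\R^d$.
\end{dfn}

Four lines of earlier work bear on these questions.

The first one builds feedback saddle points from a regular solution of the BI equation, as in \cite{Friedman} and \cite{CR}, or from a backward SDE, as in \cite{HL}. It relies on non-degeneracy, or on regularity which is assumed.

The second one obtains a value in the presence of degeneracy by giving the players memory. This is the case of the non-anticipating strategies of \cite{FS}, the approximately Markov strategies of \cite{FHH} and the path-dependent controls of \cite{Sirbu14,PTZ}. Closest to the present setting, S\^irbu \cite{Sirbu15} constructs nearly optimal strategies which sample the state on a time grid and hold the control until the next sampling time. For uniformly non-degenerate games, Krylov approximates the value by functions with bounded second derivatives in \cite{Kry14}, and in \cite{Kry19} he obtains nearly optimal strategies which are functions of an auxiliary process. None of these strategies is a function of $(s,y(s))$ alone.

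The third one concerns $\sigma=0$. There it is classical that continuous feedback can be strictly weaker than sampled discontinuous feedback, see Barabanova and Subbotin \cite{BS70} and Krasovskii and Subbotin \cite{KS}. In stabilization theory, the existence of continuous or robust feedback is tied to that of smooth Lyapunov functions, see \cite{Artstein,LS}.

The fourth one concerns a single player. The value of a maximization problem is the infimum of the smooth supersolutions of its Bellman equation, by Fleming and Vermes \cite{FV} and Krylov \cite{Kry00}. This uses the convexity of the equation, which BI equations do not have. From the other side, Barles and Jakobsen \cite{BJ} obtain subsolutions which are finite maxima of smooth functions.

We prove two main results, which to our knowledge have not appeared in the literature. Theorem \ref{TRep} holds for every bounded Lipschitz $\sigma$, controlled or not, including $\sigma=0$. It identifies $V^+$ with the infimum of the \emph{classical} supersolutions of the upper BI equation, and $V^-$ with the supremum of the classical subsolutions of the lower one. Thus the game has a value exactly when this can be verified, with arbitrary precision, by It\^o's formula. Theorem \ref{TCriterion} treats a bounded Lipschitz $\sigma=\sigma(x)$:
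\begin{quote}
\emph{Isaacs' condition implies the existence of a value, for all compact convex control sets and all bounded Lipschitz $f,l,g$, if and only if $\{\sigma=0\}$ is purely unrectifiable.}
\end{quote}

The reason for this criterion is the following. Where a player should switch between two controls, a continuous feedback passes through intermediate ones, and the opponent profits by holding the state on the switching surface. We perturb that surface by small and fast waves. Where $\sigma\neq0$, the noise then drives the state off the surface. Where $\sigma=0$, the opponent has to follow a moving surface from within $\{\sigma=0\}$, and this requires a piece of that set of positive length on a Lipschitz curve.

Concerning the hypotheses, we need no regular solution of \eqref{BI}, no selection of saddle points of the Hamiltonian and no relation between $f$ and the range of $\sigma$. On the other hand, our data are more regular in time and in the controls than those of \cite{CR}, and we obtain approximate rather than exact saddle points. Some connectedness of $U_i$ is needed, because a Lipschitz map into a finite set is constant.

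Section \ref{SPrel} recalls the PDE results that we use and estimates the time spent by a controlled process on a level set. Section \ref{SGame} proves the two theorems. Section \ref{SControl} shows that a single player, starting from a given point, loses nothing by using Lipschitz feedback controls.

\section{Preliminaries and stochastic calculus}\label{SPrel}

\subsection{Preliminaries}

We write $|\cdot|$ for the Euclidean norm of vectors and matrices, and $\|\cdot\|$ for the supremum norm. The space $C_b^\infty$ consists of the smooth functions on $Q$ which are bounded together with all their derivatives. Interiors and boundaries of subsets of $Q$ are taken relative to $Q$. Constants $C$ may change from line to line. The following is assumed throughout.

\begin{hypothesis}\label{HData}
$U_1,U_2$ are non-empty compact convex subsets of Euclidean spaces. The maps $f:Q\times U\to\R^d$, $\sigma:Q\times U\to\R^{d\times m}$, $l:Q\times U\to\R$ and $g:\R^d\to\R$ are bounded, and Lipschitz in all their variables.
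\end{hypothesis}

Let $\cU_i$ be the set of progressively measurable processes with values in $U_i$. Equation \eqref{state} has a unique strong solution whenever each player uses an element of $\cA_i$ or of $\cU_i$, and we keep the notation $J$ in all these cases. Exchanging the players and replacing $(l,g)$ by $(-l,-g)$ turns each statement about upper values into one about lower values. We therefore prove only the former.

\subsection{Classical and viscosity solutions}

\begin{dfn}
The \textbf{classical supersolutions} of the upper BI equation and the \textbf{classical subsolutions} of the lower one form the sets
\begin{align*}
\cS^+&=\{\phi\in C_b^\infty:\ F^+[\phi]\le0\text{ on }Q,\ \phi(T,\cdot)\ge g\},\\
\cS^-&=\{\phi\in C_b^\infty:\ F^-[\phi]\ge0\text{ on }Q,\ \phi(T,\cdot)\le g\}.
\end{align*}
\end{dfn}

We shall often use the inequality
\begin{equation}\label{subadd}
F^+[\phi+\chi]\le F^+[\phi]+\max_{u\in U}\cL^u\chi .
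\end{equation}

A bounded upper semicontinuous $v:Q\to\R$ is a viscosity subsolution of \eqref{BI} if $v(T,\cdot)\le g$ and, for every $\varphi\in C_b^\infty$, we have $F^\pm[\varphi]\ge0$ at each strict local maximum of $v-\varphi$ in $[0,T[\times\R^d$. Supersolutions are defined symmetrically. Under Hypothesis \ref{HData} the comparison principle holds, i.e.\ every subsolution lies below every supersolution, and each equation has a unique bounded continuous viscosity solution $v^\pm$, see \cite{FS,CIL,JK}. In particular
\begin{equation}\label{order}
\phi^-\le v^-\le v^+\le\phi^+\qquad\text{for all }\phi^\pm\in\cS^\pm .
\end{equation}

We also need two known results on problems with one player. Item 1 below is due to Krylov \cite{Kry00}, see also the proof of Theorem 3.1(a) in \cite{BJ}. Item 2 is \cite[Lemmas 3.3 and 3.4]{BJ}, after a change of sign and a reversal of time.

\begin{prop}\label{PKnown}
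Let $U$ be a compact subset of a Euclidean space and let $f,\sigma,l,g$ be bounded and Lipschitz. Let $v(t,x)$ be the supremum of the expectation in \eqref{payoff} over all progressively measurable $U$-valued $u(\cdot)$. For every $\eps>0$ the following holds.
\begin{enumerate}
\item There is $\phi\in C_b^\infty$ with $v\le\phi\le v+\eps$ and $\cL^u\phi+l(\cdot,u)\le0$ on $Q$ for all $u\in U$.
\item There are $u^1,\dots,u^n\in U$ and $\psi_1,\dots,\psi_n\in C_b^\infty$, with $\|\psi_j-v\|\le\eps$, such that at each $(s,x)\in[0,T[\times\R^d$ some index $j$ satisfies
\begin{equation}\label{active}
\psi_j(s,x)=\max_i\psi_i(s,x),\qquad \cL^{u^j}\psi_j(s,x)+l(s,x,u^j)\ge0 .
\end{equation}
\end{enumerate}
\end{prop}

\subsection{The time spent on a level set}\label{SLevel}

In this subsection we work under the following additional assumption.

\begin{hypothesis}\label{HZero}
The coefficient $\sigma=\sigma(s,x)$ does not depend on the controls, and $\{\sigma=0\}\subset[0,T]\times Z$ for some purely unrectifiable set $Z\subset\R^d$.
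\end{hypothesis}

Set $M=\|f\|$. An \emph{$M$-process} is a process $(y(s))_{s\in[t,T]}$, defined on some stochastic basis carrying a Brownian motion $W$, such that
\[
dy(s)=b(s)\,ds+\sigma(s,y(s))\,dW_s,\qquad y(t)=x,
\]
for some $(t,x)\in Q$ and some progressively measurable $b$ with $|b|\le M$. For compact $N\subset Q$ we put
\[
\occ(N)=\sup\ \E\int_t^T\one_N(s,y(s))\,ds,
\]
where the supremum runs over all $M$-processes and all initial data. This set function is monotone and subadditive. Our aim is the next result, whose proof follows three lemmas.

\begin{prop}\label{PThin}
Assume Hypothesis \ref{HZero}. Let $\psi\in C_b^\infty$, let $K\subset Q$ be compact and let $\eps>0$. There is $\rho\in C_b^\infty$ such that
\[
\|\rho\|\le\eps,\qquad \sup_{u\in U}\|\cL^u\rho\|\le\eps,\qquad \occ\big(K\cap\{\psi+\rho=0\}\big)<\eps .
\]
\end{prop}

\begin{lem}\label{LOcc}
\begin{enumerate}
\item If compact sets $N_n$ decrease to $N$, then $\occ(N_n)$ decreases to $\occ(N)$.
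\item If $N$ is compact and $\occ(N)<\eta$, there is $\chi\in C_b^\infty$ such that $0\le\chi\le\eta$ and $\cL^u\chi\le-\one_N$ on $Q$ for all $u\in U$.
\end{enumerate}
\end{lem}

\begin{proof}
1. Choose $M$-processes $y_n$, with initial data $(t_n,x_n)$, drifts $b_n$ and Brownian motions $W_n$, which attain $\occ(N_n)$ up to $1/n$. If $|x_n|\to\infty$ along a subsequence, the probability of visiting $N_1$ tends to zero along it. Then $\occ(N_n)\to0$ and we are done.

Otherwise we may assume $(t_n,x_n)\to(t,x)$. Put $y_n=x_n$ and $b_n=0$ before $t_n$, and $B_n=\int_0^\cdot b_n\,ds$. The coefficients being bounded, a subsequence of $(y_n,B_n,W_n)$ converges in law to some $(y,B,W)$. The process $B$ is $M$-Lipschitz and $W$ is a Brownian motion in the filtration of the triple. The stochastic integrals pass to the limit by \cite[Theorem 2.2]{KP}. Hence $y$ is an $M$-process starting from $(t,x)$. For fixed $k$, the time spent by a path in $N_k$ is a bounded upper semicontinuous function of the path. Since $N_n\subset N_k$ for $n\ge k$,
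\[
\lim_n\occ(N_n)\le\E\int_t^T\one_{N_k}(s,y(s))\,ds .
\]
Letting $k\to\infty$ gives $\lim_n\occ(N_n)\le\occ(N)$.

2. By item 1, $N$ has a compact neighbourhood $N'$ with $\occ(N')<\eta$. Take a Lipschitz function $h$ with $\one_N\le h\le\one_{N'}$. The one-player problem with control set $U$ and data $(f,\sigma,h,0)$ has its value between $0$ and $\occ(N')$. Apply item 1 of Proposition \ref{PKnown} to it.
\end{proof}

Pure unrectifiability enters the proof of Proposition \ref{PThin} only through item 2 of the next lemma.

\begin{lem}\label{LLevel}
Let $\psi\in C_b^\infty$ and let $y$ be an $M$-process. Almost surely, for almost every $s$ such that $\psi(s,y(s))=0$, the following holds.
\begin{enumerate}
\item $(\partial_x\psi\,\sigma)(s,y(s))=0$.
\item If $\sigma(s,y(s))=0$, then $\partial_s\psi(s,y(s))=0$.
\end{enumerate}
\end{lem}

\begin{proof}
For the continuous semimartingale $Y_s=\psi(s,y(s))$, the occupation times formula gives $\int_t^T\one_{\{Y_s=0\}}\,d\langle Y\rangle_s=0$. This is item 1.

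For item 2, fix $s\in[t,T[$ and let $A=\{\sigma(s,y(s))=0\}\in\cF_s$. Put $I(h)=\int_s^{s+h}\sigma(r,y(r))\,dW_r$. Since $\sigma$ is Lipschitz and the drift is bounded, on $A$ we have $|\sigma(s+h,y(s+h))|\le C(h+|I(h)|)$. Therefore
\[
\E\big[\one_A|I(h)|^2\big]\le C\int_0^h\Big(r^2+\E\big[\one_A|I(r)|^2\big]\Big)dr,
\]
and Gronwall's lemma bounds the left-hand side by $Ch^3$. By Doob's inequality,
\[
\PP\Big(A\cap\Big\{\sup_{r\le h}|I(r)|>h\Big\}\Big)\le Ch .
\]
The Borel--Cantelli lemma along $h=2^{-n}$ shows that, almost surely on $A$, we have $|y(s+h)-y(s)|\le(M+2)h$ for all sufficiently small $h>0$.

By Fubini's theorem, for almost every path the set $S=\{s:\sigma(s,y(s))=0\}$ is thus, up to a Lebesgue null set, the union of the compact sets
\[
S_n=\big\{s\in S:\ s\le T-\tfrac1n,\ \ |y(s+h)-y(s)|\le(M+2)h\ \text{ for all }h\in[0,\tfrac1n]\big\}.
\]
Fix such a path and an integer $n$. As the path is bounded, its restriction to $S_n$ is Lipschitz, and it extends to a Lipschitz map $\gamma:\R\to\R^d$. Since $\gamma(S_n)\subset Z$, we have $\cH^1(\gamma(S_n))=0$. The area formula \cite[Section 3.3]{EG} then gives $\dot\gamma=0$ almost everywhere on $S_n$. The derivative of the Lipschitz function $s\mapsto\psi(s,\gamma(s))$ vanishes almost everywhere on its zero set, and it equals $\partial_s\psi(s,y(s))$ almost everywhere on $S_n$. Item 2 follows.
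\end{proof}

\begin{lem}\label{LWave}
Let $\Lambda,\eta>0$. There is a constant $C$ with the following property. Let $r\in\,]0,1]$, let $e\in\R^d$ with $|e|\le1$, let $G:Q\to\R$ be $\Lambda$-Lipschitz, and set
\[
\Phi(s,x)=G(s,x)+\eta r\cos\Big(\frac{\langle e,x\rangle}{r}+\frac{s}{r^2}\Big).
\]
Then every $M$-process satisfies
\[
\E\int_t^T\one_{\{\Phi(s,y(s))=0\}}\,ds\le Cr^{1/(8m)} .
\]
\end{lem}

\begin{proof}
Divide $[t,T]$ into intervals of length $r^2$ and one shorter interval. It suffices to prove, for $[s_0,s_0+r^2]\subset[t,T]$ and $s_\tau=s_0+r^2\tau$, that
\begin{equation}\label{cell}
\int_0^1\PP\big(\Phi(s_\tau,y(s_\tau))=0\big)\,d\tau\le Cr^{1/(8m)} .
\end{equation}
The process $\beta_\tau=(W_{s_\tau}-W_{s_0})/r$ is a Brownian motion independent of $\cF_{s_0}$. For $w\in\R^m$ put $\xi(w)=y(s_0)+r\sigma(s_0,y(s_0))w$. The bound on the drift, the Lipschitz property of $\sigma$ and It\^o's isometry give $\E|y(s_\tau)-\xi(\beta_\tau)|\le Cr^2$. So this distance is at most $r^{3/2}$ outside an event of probability at most $Cr^{1/2}$.

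The function $\Phi$ is $(\Lambda+\eta)$-Lipschitz in $x$, and $|G(s_\tau,\cdot)-G(s_0,\cdot)|\le\Lambda r^2$. Hence, outside that event, $\Phi(s_\tau,y(s_\tau))=0$ implies
\begin{equation}\label{resonance}
\big|p(\beta_\tau)+\cos(q(\beta_\tau)+\tau)\big|\le Cr^{1/2},
\end{equation}
where
\[
p(w)=\frac{G(s_0,\xi(w))}{\eta r},\qquad q(w)=\frac{\langle e,\xi(w)\rangle}{r}+\frac{s_0}{r^2}.
\]
These two functions are $\cF_{s_0}$-measurable and do not depend on $\tau$.

Since $\arccos$ is $\frac12$-H\"older, for any real numbers $p,q$ and any $\delta>0$ the set of $\tau\in[0,1]$ with $|p+\cos(q+\tau)|\le\delta$ has measure at most $C\sqrt\delta$. For $0<\tau_0\le\tau\le1$, the density of $\beta_\tau$ is at most $\tau_0^{-m/2}$ times that of $\beta_1$. We condition on $\cF_{s_0}$, use this bound on the density to estimate the probability of \eqref{resonance}, and integrate first in $\tau$ and then in $w$. The left-hand side of \eqref{cell} is found to be at most
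\[
\tau_0+Cr^{1/2}+C\tau_0^{-m/2}r^{1/4}.
\]
The choice $\tau_0=r^{1/(4m)}$ proves \eqref{cell}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PThin}]
Let $C_0=1+M+\|\sigma\|^2$ and $\eta=\eps/((d+1)C_0)$. For $|e|\le1$ and $0<r\le1$ the function
\[
\rho_{e,r}(s,x)=\eta r^2\sin\Big(\frac{\langle e,x\rangle}{r}+\frac{s}{r^2}\Big)
\]
satisfies $\|\rho_{e,r}\|\le\eta r^2$ and $\|\cL^u\rho_{e,r}\|\le C_0\eta$. We construct $\rho$ as a sum of $d+1$ such functions, so that the first two estimates hold.

We first treat the zeros of $\sigma$. Put $\psi_0=\psi+\rho_{0,r}$, so that
\[
r\,\partial_s\psi_0=r\,\partial_s\psi+\eta r\cos(s/r^2).
\]
The Lipschitz constant of $G=r\,\partial_s\psi$ is bounded uniformly in $r\le1$. By item 2 of Lemma \ref{LLevel} and Lemma \ref{LWave} with $e=0$, we can fix $r$ so that $\occ(K\cap\{\sigma=0,\ \psi_0=0\})<\eta$. Lemma \ref{LOcc} then provides $\delta_0>0$ such that
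\[
N_0=K\cap\{|\sigma|\le\delta_0,\ |\psi_0|\le\delta_0\}
\]
satisfies $\occ(N_0)<\eta$.

Next let $\Sigma=\sigma\sigma^\top$ and $K_i=K\cap\{\Sigma_{ii}\ge\delta_0^2/d\}$ for $i=1,\dots,d$. These sets cover $K\cap\{|\sigma|>\delta_0\}$. Suppose that $\psi_j$ and $\delta_j>0$ have been chosen for $j<i$. Put $\psi_i=\psi_{i-1}+\rho_{e_i,r}$, where $e_i$ is the $i$-th coordinate vector and $r$ is a new parameter. The function
\[
G=\frac{\partial_x\psi_{i-1}\,\Sigma e_i}{\max(\Sigma_{ii},\delta_0^2/d)}
\]
is Lipschitz on $Q$ and does not depend on $r$. At a point of $K_i$ where $\partial_x\psi_i\,\sigma=0$, we have
\[
0=\frac{\partial_x\psi_i\,\Sigma e_i}{\Sigma_{ii}}=G+\eta r\cos\Big(\frac{x_i}{r}+\frac{s}{r^2}\Big).
\]
By item 1 of Lemma \ref{LLevel} and Lemma \ref{LWave}, we can fix $r$ so small that
\[
\occ(K_i\cap\{\psi_i=0\})<\eta,\qquad \eta r^2\le\frac1d\min_{j<i}\delta_j .
\]
By Lemma \ref{LOcc} there is $\delta_i>0$ such that $N_i=K_i\cap\{|\psi_i|\le\delta_i\}$ satisfies $\occ(N_i)<\eta$.

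Finally set $\rho=\psi_d-\psi$. By construction $\|\psi_d-\psi_j\|\le\delta_j$ for every $j$. Hence $K\cap\{\psi+\rho=0\}$ is contained in $N_0\cup\dots\cup N_d$, and the third estimate follows from $(d+1)\eta\le\eps$.
\end{proof}

\section{Application to game theory}\label{SGame}

\subsection{The fundamental lemma and the representation of the values}

In this subsection only Hypothesis \ref{HData} is assumed. We first turn a classical supersolution into a Lipschitz feedback control. The minimization in $F^+$ need not admit a continuous selection, even an approximate one. We get around this by the chattering device familiar from relaxed controls.

\begin{lem}\label{LFund}
Let $\phi\in\cS^+$, let $K\subset Q$ be compact and let $\eps>0$. There is $z_2\in\cA_2$ such that
\[
J(t,x;\nu,z_2)\le\phi(t,x)+\eps\qquad\text{for all }(t,x)\in K,\ \nu\in\cU_1 .
\]
\end{lem}

\begin{proof}
The function
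\[
D(s,x,u_2)=\max_{u_1\in U_1}\big(\cL^{(u_1,u_2)}\phi(s,x)+l(s,x,u_1,u_2)\big)^+
\]
is bounded and Lipschitz, and $\min_{u_2}D=0$. For every $z_2\in\cA_2$, It\^o's formula gives
\begin{equation}\label{Ito}
J(t,x;\nu,z_2)\le\phi(t,x)+\E\int_t^TD\big(s,y(s),z_2(s,y(s))\big)\,ds .
\end{equation}

Let $\eta>0$. Choose a closed ball $B\subset\R^d$ in which every controlled trajectory starting from $K$ remains with probability at least $1-\eta$. The open sets $\{D(\cdot,u_2)<\eta\}$, $u_2\in U_2$, cover $[0,T]\times B$. So there are $u^1,\dots,u^n\in U_2$ and a Lipschitz partition of unity $\pi_1,\dots,\pi_n$ on $[0,T]\times B$ such that $D(\cdot,u^j)<\eta$ where $\pi_j>0$. Extend the $\pi_j$ to $Q$ by composing with the projection onto $B$. Put $P_0=0$, $P_j=\pi_1+\dots+\pi_j$, $\Theta(a)=\min(1,na^+/\eta)$ and
\[
\zeta(s,x,\tau)=u^1+\sum_{j=1}^{n-1}\Theta\big(\tau-P_j(s,x)\big)(u^{j+1}-u^j),\qquad\tau\in[0,1].
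\]
The coefficients lie in $[0,1]$ and are non-increasing in $j$. Hence $\zeta$ is a convex combination of the $u^j$, and it is a Lipschitz map into $U_2$. It equals $u^j$ when $P_{j-1}+\eta/n\le\tau\le P_j$. Consequently $\widetilde D(s,x,\tau)=D(s,x,\zeta(s,x,\tau))$ satisfies
\[
\int_0^1\widetilde D(s,x,\tau)\,d\tau\le(1+\|D\|)\eta\qquad\text{on }[0,T]\times B .
\]

For $h\in\,]0,1]$ define $z_2(s,x)=\zeta(s,x,\dist(s/h,2\mathbb Z))$, which belongs to $\cA_2$. On each interval $[ih,(i+1)h]\subset[t,T]$ the third argument crosses $[0,1]$ at constant speed. On that interval we replace $(s,y(s))$ by $(ih,y(ih))$ in $\widetilde D$. Since $\widetilde D$ is Lipschitz and does not depend on $h$, the expected integral changes by at most $C_\eta h^{3/2}$. There remain at most two incomplete intervals. The last term of \eqref{Ito} is therefore at most
\[
T(1+2\|D\|)\eta+C_\eta T\sqrt h+2\|D\|h,
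\]
uniformly in $(t,x)\in K$ and $\nu$. We choose first $\eta$ and then $h$ small.
\end{proof}

\begin{thm}\label{TRep}
Under Hypothesis \ref{HData}, for every $(t,x)\in Q$,
\[
V^+(t,x)=\inf_{\phi\in\cS^+}\phi(t,x),\qquad V^-(t,x)=\sup_{\phi\in\cS^-}\phi(t,x).
\]
\end{thm}

In view of \eqref{order}, this has the following immediate consequence.

\begin{cor}\label{CRep}
Under Hypothesis \ref{HData} we have $V^-\le v^-\le v^+\le V^+$, and $V^\pm$ depend on the game only through $F^\pm$ and $g$. The game has a value at $(t,x)$ if and only if, for every $\eps>0$, there are $\phi^\pm\in\cS^\pm$ with $\phi^+(t,x)-\phi^-(t,x)<\eps$.
\end{cor}

\begin{proof}[Proof of Theorem \ref{TRep}]
Given $z_1\in\cA_1$ and $z_2\in\cA_2$, the process $\nu(s)=z_1(s,y(s))$ defines an element of $\cU_1$ which yields the same payoff against $z_2$. Lemma \ref{LFund} thus gives $V^+\le\phi$ for every $\phi\in\cS^+$.

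Conversely, fix $z_2\in\cA_2$ and substitute $u_2=z_2(s,x)$ in $f,\sigma,l$. We obtain a one-player problem with control set $U_1$ and bounded Lipschitz data. Let $v$ be its value over $\cU_1$. By Theorem \ref{TControl} below, whose proof is independent of the present section,
\[
v(t,x)=\sup_{z_1\in\cA_1}J(t,x;z_1,z_2).
\]
For $\eps>0$, item 1 of Proposition \ref{PKnown} gives $\phi\in C_b^\infty$ with $v\le\phi\le v+\eps$ and
\[
\max_{u_1}\Big(\cL^{(u_1,z_2(s,x'))}\phi(s,x')+l(s,x',u_1,z_2(s,x'))\Big)\le0,\qquad(s,x')\in Q .
\]
It follows that $\phi\in\cS^+$ and $\phi(t,x)\le\sup_{z_1}J(t,x;z_1,z_2)+\eps$. As $z_2$ and $\eps$ are arbitrary, the formula for $V^+$ is proved.
\end{proof}

\subsection{Gluing classical supersolutions}

The minimum of two supersolutions is a viscosity supersolution. Smoothing it, however, creates an error of order one near the set where the two functions agree. Proposition \ref{PThin} allows us to move that set to a position where the error can be removed at small cost.

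\begin{lem}\label{LGlue}
Assume Hypotheses \ref{HData} and \ref{HZero}. Let $\phi\in\cS^+$, $\varphi\in C_b^\infty$ and let $K\subset Q$ be compact. Suppose that
\[
F^+[\varphi]\le0\ \text{ on }K,\qquad \varphi\ge g\ \text{ on }K\cap\{s=T\},\qquad\varphi>\phi\ \text{ on }\partial K .
\]
Then for every $\eps>0$ there is $\widetilde\phi\in\cS^+$ with $\widetilde\phi\le\min(\phi,\varphi)+\eps$ on $K$.
\end{lem}

\begin{proof}
Let $\psi=\varphi-\phi$ and $C_1=1+\sup_u\|\cL^u\psi\|$. Take $\eta\in\,]0,1[$ such that $\psi>2\eta$ on $\partial K$, and let $\rho$ be given by Proposition \ref{PThin} with $\eta$ in place of $\eps$. By item 1 of Lemma \ref{LOcc} there is $\delta\in\,]0,\eta[$ such that $N=K\cap\{|\psi+\rho|\le\delta\}$ satisfies $\occ(N)<\eta$. Let $\chi$ be the function associated with $N$ by item 2 of that lemma.

Mollifying $a\mapsto\min(a,0)$ with an even kernel, we get a smooth concave function $\theta$ with $\theta(a)=\min(a,0)$ for $|a|\ge\delta$, and with
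\[
0\le\theta'\le1,\qquad\min(a,0)-\delta\le\theta(a)\le\min(a,0).
\]
Set $\phi_0=\phi+\one_K\,\theta(\psi+\rho)$. Since $\psi+\rho>\delta$ near $\partial K$, this function belongs to $C_b^\infty$, and $N$ lies in the interior of $K$.

Each point outside $N$ has either a neighbourhood on which $\phi_0=\phi$, or a neighbourhood contained in $K$ on which $\phi_0=\varphi+\rho$. At such a point $F^+[\phi_0]\le\eta$. On $N$ we have
\[
\cL^u(\phi_0-\phi)=\theta'(\psi+\rho)\,\cL^u(\psi+\rho)+\tfrac12\theta''(\psi+\rho)\,|\partial_x(\psi+\rho)\,\sigma|^2\le C_1 .
\]
Thus $F^+[\phi_0]\le\eta+C_1\one_N$ on $Q$. Moreover $\phi_0(T,\cdot)\ge g-2\eta$. By \eqref{subadd},
\[
\widetilde\phi=\phi_0+C_1\chi+\eta(T-s+2)
\]
belongs to $\cS^+$. On $K$ it is at most $\min(\phi,\varphi)+(C_1+T+3)\eta$, and $C_1$ does not depend on $\eta$.
\end{proof}

\begin{cor}\label{CDini}
Assume Hypotheses \ref{HData} and \ref{HZero}. Let $h$ be continuous on a compact set $K\subset Q$, with $V^+<h$ on $K$. Then some $\phi\in\cS^+$ satisfies $\phi<h$ on $K$.
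\end{cor}

\begin{proof}
By Theorem \ref{TRep} and compactness, there are $\phi_1,\dots,\phi_n\in\cS^+$ with $\min_j\phi_j<h$ on $K$. By induction it suffices to find, for $\eps>0$, an element of $\cS^+$ lying below $\min(\phi_1,\phi_2)+2\eps$ on $K$.

Let $\beta:\R^d\to[0,1]$ be smooth, equal to $0$ for $|x|\le1$ and to $1$ for $|x|\ge2$. There is $C$ such that $|\cL^u[\beta(\cdot/R)]|\le C/R$ for all $u$ and all $R\ge1$. With $A>\|\phi_1-\phi_2\|$, set
\[
\varphi(s,x)=\phi_2(s,x)+A\beta(x/R)+AC(T-s)/R .
\]
Then $\varphi\in\cS^+$ by \eqref{subadd}, and $\varphi>\phi_1$ where $|x|=2R$. For large $R$ the set $K$ lies in $\{|x|\le R\}$ and $\varphi\le\phi_2+\eps$ on it. Apply Lemma \ref{LGlue} to $\phi_1$ and $\varphi$ on $[0,T]\times\{|x|\le2R\}$.
\end{proof}

\subsection{Unrectifiability and value of the game}

We can now state the criterion, followed by a more precise form of its sufficiency part, in which $\sigma$ may also depend on time.

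\begin{thm}\label{TCriterion}
Let $\sigma:\R^d\to\R^{d\times m}$ be bounded and Lipschitz. The following are equivalent.
\begin{enumerate}
\item The set $\{x\in\R^d:\sigma(x)=0\}$ is purely unrectifiable.
\item Every game with diffusion coefficient $\sigma$ which satisfies Hypothesis \ref{HData} has $V^+=v^+$ and $V^-=v^-$.
\item Every game with diffusion coefficient $\sigma$ which satisfies Hypothesis \ref{HData} and Isaacs' condition has a value at each point of $Q$.
\end{enumerate}
\end{thm}

\begin{thm}\label{TValue}
Under Hypotheses \ref{HData} and \ref{HZero} we have $V^+=v^+$ and $V^-=v^-$. Moreover, for every compact $K\subset Q$ and every $\eps>0$ there are $z_i^\eps\in\cA_i$ such that
\[
J(t,x;\nu_1,z_2^\eps)\le v^+(t,x)+\eps,\qquad J(t,x;z_1^\eps,\nu_2)\ge v^-(t,x)-\eps,
\]
for all $(t,x)\in K$, $\nu_1\in\cU_1$ and $\nu_2\in\cU_2$.
\end{thm}

\begin{rem}
\begin{enumerate}
\item For $d=1$ the criterion says that $\{\sigma=0\}$ is Lebesgue null. The single zero allowed in \cite[Proposition 3.27]{CR} is the simplest instance. If $\sigma$ vanishes exactly on a Cantor set of positive measure, some game satisfying Isaacs' condition has no value, although $\sigma\ne0$ on a dense open set.
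\item For $d\ge2$ the dimension of the zero set does not decide the matter. One segment of zeros violates the criterion, even if $\sigma$ has rank $d$ everywhere else. In contrast, let $D\subset\R$ be a compact null set of Hausdorff dimension one. Then $D^d$ has Hausdorff dimension $d$, and it is purely unrectifiable: each coordinate of a Lipschitz curve has zero derivative at almost every time at which it lies in $D$. So the criterion holds for $\sigma(x)=\min(\dist(x,D^d),1)\,\sigma_0$, with any matrix $\sigma_0\ne0$.
\item The value in Theorem \ref{TValue} need not be of class $C^{0,1}$. For $d=2$, $\sigma=(1,0)^\top$, $U_2=[-1,1]$, $f=(0,u_2)^\top$, $l=0$ and $g(x)=\cos x_2$, it equals $\min_{|a|\le T-t}\cos(x_2+a)$.
\end{enumerate}
\end{rem}

\begin{proof}[Proof of Theorem \ref{TValue}]
We follow Ishii's version of Perron's method \cite{Ishii}, with the compactness argument used by Bayraktar and S\^irbu \cite{BS13}. The function $V^+$ is bounded and equals $g$ at time $T$. It is upper semicontinuous on $Q$ by Theorem \ref{TRep}. We show that it is a viscosity subsolution of the upper BI equation.

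If not, there are $\varphi\in C_b^\infty$ and $P\in[0,T[\times\R^d$ such that $V^+-\varphi$ has a strict local maximum at $P$, equal to zero, while $F^+[\varphi](P)<0$. Let $K$ be the intersection of $Q$ with a closed ball centred at $P$. If the radius is small, then $K$ does not meet $\{s=T\}$, $F^+[\varphi]<0$ on $K$, and $V^+<\varphi$ on $\partial K$. By Corollary \ref{CDini} there are $\phi\in\cS^+$ and $\eta>0$ with $\phi<\varphi-2\eta$ on $\partial K$. Lemma \ref{LGlue}, applied to $\phi$ and $\varphi-2\eta$, gives $\widetilde\phi\in\cS^+$ with
\[
\widetilde\phi(P)\le\varphi(P)-\eta<V^+(P).
\]
This contradicts Theorem \ref{TRep}.

The comparison principle now gives $V^+\le v^+$, and Corollary \ref{CRep} gives equality. To obtain $z_2^\eps$, apply Corollary \ref{CDini} with $h=v^++\eps/2$, and then Lemma \ref{LFund} with $\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TCriterion}]
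Item 1 implies item 2 by Theorem \ref{TValue}. Item 2 implies item 3 because $v^+=v^-$ under Isaacs' condition. The remaining implication is Proposition \ref{PNoValue} below.
\end{proof}

\begin{prop}\label{PNoValue}
Let $\sigma:\R^d\to\R^{d\times m}$ be bounded and Lipschitz, and suppose that $Z=\{\sigma=0\}$ is not purely unrectifiable. Then there are $x_0\in Z$ and a game with diffusion coefficient $\sigma$, satisfying Hypothesis \ref{HData} and Isaacs' condition, such that $V^-(0,x_0)<V^+(0,x_0)$.
\end{prop}

The proof starts from the classical topological obstruction to continuous feedback \cite{BS70,KS}, here in the form of the intermediate value theorem. The additional difficulty is that $Z$ may be totally disconnected, so that the state meets the noise in every time interval. Player 1 must correct its effect at a cost which does not depend on the Lipschitz constant of the opponent's control.

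\begin{proof}
\emph{Step 1: the game.} There is a Lipschitz map $\gamma:\R\to\R^d$ with $\cH^1(Z\cap\gamma(\R))>0$. Hence $\dot\gamma\ne0$ on a subset of $\gamma^{-1}(Z)$ of positive measure. In that subset choose a density point of $\gamma^{-1}(Z)$ which is also a Lebesgue point of $\dot\gamma$. After an affine change of parameter, this point is $0$ and $e=\dot\gamma(0)$ is a unit vector. Put $x_0=\gamma(0)\in Z$, and let $\lambda$ and $L$ be Lipschitz constants of $\gamma$ and $\sigma$. By our choice,
\begin{equation}\label{density}
\omega(r):=r+\frac1r\int_0^{2rT}\Big(|\dot\gamma(a)-e|+\one_{\{\gamma(a)\notin Z\}}\Big)da\longrightarrow0\qquad\text{as }r\downarrow0 .
\end{equation}

Player 1 chooses $u_1=(p,w)$ in $U_1=[-1,1]\times\{w\in\R^d:|w|\le4\}$, and Player 2 chooses $q$ in $U_2=[-1,1]$. Let $c_1(s)=(1-2s/T)^+$ and $c_2(s)=(2s/T-1)^+$. Both functions have integral $T/4$ on $[0,T]$. For $r\in\,]0,1]$ set
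\begin{gather*}
f=r\big[(2+c_1(s)p+c_2(s)q)\,e+w\big],\qquad l=-r|w|,\\
g(x)=-\min\big(|\langle e,x-x_0\rangle-2rT|,1\big).
\end{gather*}
Hypothesis \ref{HData} holds. So does Isaacs' condition, because the two controls enter through separate terms. We start from $(0,x_0)$ and write $Y_s=\langle e,y(s)-x_0\rangle-2rs$. Below, $C$ depends neither on $r$ nor on the controls.

\emph{Step 2: the lower value.} Fix $z_1\in\cA_1$. Up to time $T/2$ the state does not depend on the control of Player 2. Let that control be a constant $q\in\{-1,1\}$ with $q\,\E Y_{T/2}\ge0$. Then
\[
\E|Y_T|\ge q\,\E Y_T\ge\frac{rT}{4}-r\,\E\int_0^T|w|\,ds .
\]
Since $|f|\le7r$ and $|\sigma(x)|\le L|x-x_0|$, Gronwall's lemma gives $\E Y_T^2\le Cr^2$. Using $\min(|Y_T|,1)\ge|Y_T|-Y_T^2$, we obtain $J(0,x_0;z_1,q)\le-rT/4+Cr^2$. Therefore
\begin{equation}\label{lower}
V^-(0,x_0)\le-\frac{rT}{4}+Cr^2 .
\end{equation}

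\emph{Step 3: a reference trajectory.} Fix $z_2\in\cA_2$, with Lipschitz constant $\Lambda\ge1$. For $p\in[-1,1]$ consider the scalar equation
\[
\dot a(s)=r\big(2+c_1(s)p+c_2(s)z_2(s,\gamma(a(s)))\big),\qquad a(0)=0 .
\]
Its solution satisfies $r\le\dot a\le3r$. The number $a(T)-2rT$ depends continuously on $p$. It is non-positive for $p=-1$ and non-negative for $p=1$. We fix $p$ such that $a(T)=2rT$, and put
\[
\Gamma(s)=\gamma(a(s)),\qquad\kappa(s)=\dist(\Gamma(s),Z),\qquad\xi(s)=\dot\Gamma(s)-\dot a(s)e .
\]
The functions $\Gamma$ and $\kappa$ are $3r\lambda$-Lipschitz. The change of variable $a=a(s)$ in \eqref{density} yields
\begin{equation}\label{small}
\int_0^T\big(|\xi(s)|+r\one_{\{\kappa(s)>0\}}\big)ds\le r\omega(r).
\end{equation}

\emph{Step 4: the upper value.} Let $\delta=\min(r^2,1/\Lambda)$. Player 1 uses $z_1=(p,w)$, where
\[
w(s,x)=-\frac{4\,(x-\Gamma(s))}{\big(\delta^2+\kappa(s)^2+|x-\Gamma(s)|^2\big)^{1/2}} .
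\]
This control belongs to $\cA_1$. Along the resulting trajectory set
\[
\Delta=y-\Gamma,\qquad R=(\delta^2+\kappa^2+|\Delta|^2)^{1/2},\qquad\vartheta=|\Delta|/R\le1 .
\]
Then $R_0=\delta$, $|w|=4\vartheta$ and
\[
d\Delta=\big[rw+rc_2\,(z_2(s,y)-z_2(s,\Gamma))\,e-\xi\big]ds+\sigma(y)\,dW_s .
\]
We apply It\^o's formula to $R$. Since $|\sigma(y)|\le L(\kappa+|\Delta|)$, the second order term is at most $|\sigma(y)|^2/(2R)\le L^2R$. The drift of $R$ is therefore at most
\[
-4r\vartheta^2+r\vartheta\min(2,\Lambda|\Delta|)+|\xi|+3r\lambda\one_{\{\kappa>0\}}+L^2R .
\]
Where $\kappa=0$ we have $\min(2,\Lambda|\Delta|)\le3\vartheta$. Indeed, if $|\Delta|\ge\delta$ then $\vartheta\ge1/\sqrt2$, and if $|\Delta|<\delta$ then $\Lambda|\Delta|=\Lambda R\vartheta\le\sqrt2\,\vartheta$. Where $\kappa>0$ we bound the second term by $2r$. In all cases the drift of $R$ is at most
\[
-r\vartheta^2+|\xi|+(2+3\lambda)r\one_{\{\kappa>0\}}+L^2R,
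\]
an expression in which $\Lambda$ no longer appears. Taking expectations in the equation for $e^{-L^2s}R_s$, and using \eqref{small} and $\delta\le r\omega(r)$, we get
\[
\E R_T+r\,\E\int_0^T\vartheta_s^2\,ds\le Cr\omega(r).
\]
Since $a(T)=2rT$, we also have $|Y_T|\le|\Delta_T|+\int_0^T|\xi|\,ds\le R_T+r\omega(r)$. By the Cauchy--Schwarz inequality,
\[
J(0,x_0;z_1,z_2)\ge-\E|Y_T|-4r\,\E\int_0^T\vartheta_s\,ds\ge-Cr\big(\omega(r)+\sqrt{\omega(r)}\big).
\]
The right-hand side does not depend on $z_2$, so it is a lower bound for $V^+(0,x_0)$. Together with \eqref{density} and \eqref{lower}, this gives $V^+(0,x_0)-V^-(0,x_0)\ge rT/8$ for small $r$.
\end{proof}

\section{The case of control theory}\label{SControl}

It remains to prove the one-player result used in Theorem \ref{TRep}. Nearly optimal Markov controls are constructed in \cite[Chapter 5]{Kry80} under additional conditions on the coefficients, and sampled ones in \cite{Sirbu15}. Here the diffusion may be controlled and may vanish on any set, and the control is a Lipschitz function of the time and the current state.

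Let $U$ be a non-empty compact convex subset of a Euclidean space, and let $\cA$ be the set of Lipschitz maps $Q\to U$. We write $J(t,x;z)$ for the payoff \eqref{payoff} with $u(s)=z(s,y(s))$. As in Proposition \ref{PKnown}, $v$ is the value over all progressively measurable controls.

\begin{thm}\label{TControl}
If $f,\sigma,l,g$ are bounded and Lipschitz, then for every $(t,x)\in Q$,
\[
\sup_{z\in\cA}J(t,x;z)=v(t,x).
\]
\end{thm}

\begin{rem}
The controls constructed below are adapted to the law of the state, and so they depend on $(t,x)$. In a game the opponent can change that law. This explains why the zeros of $\sigma$ play no role here, whereas they do in Theorem \ref{TCriterion}.
\end{rem}

\begin{proof}[Proof of Theorem \ref{TControl}]
Only the inequality $\ge$ requires a proof, and we may assume $t<T$. Let $\cB$ be the set of maps $z:Q\to U$ which are piecewise constant in time, with finitely many pieces, and Lipschitz in space. Extend $z\in\cB$ by $z(T,\cdot)$ after time $T$, and let
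\[
z_k(s,\cdot)=k\int_s^{s+1/k}z(r,\cdot)\,dr .
\]
Then $z_k\in\cA$, by convexity of $U$. The spatial Lipschitz constants of the $z_k$ are bounded, and $z_k=z$ outside a set of times of measure $O(1/k)$. By Gronwall's lemma, $J(t,x;z_k)\to J(t,x;z)$. It is thus enough to bound the supremum over $\cB$ from below.

Let $\eps>0$, take $u^j$ and $\psi_j$ from item 2 of Proposition \ref{PKnown}, and put
\[
\psi=\max_j\psi_j,\qquad C_2=\max_j\sup_{u\in U}\|\cL^u\psi_j+l(\cdot,u)\| .
\]
For $s\in[t,T]$ define
\[
\Pi(s)=\sup_{z\in\cB}\E\Big[\int_t^sl\big(r,y(r),z(r,y(r))\big)dr+\psi(s,y(s))\Big],
\]
where $y$ starts from $(t,x)$. The coefficients are bounded and $\psi$ is Lipschitz, so $\Pi$ is continuous. We claim that
\begin{equation}\label{Dini}
\liminf_{h\downarrow0}\frac{\Pi(s+h)-\Pi(s)}{h}\ge0\qquad\text{for every }s\in[t,T[ .
\end{equation}

Fix $s$ and a maximizing sequence for $\Pi(s)$. Along a subsequence, the laws of $y(s)$ converge weakly to a probability measure $\mu$, and the expected running payoffs converge to a number $c$. Then $\Pi(s)=c+\int\psi(s,\cdot)\,d\mu$.

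Let $\eta>0$. The closed sets $B_j=\{x':\eqref{active}\text{ holds at }(s,x')\}$ cover $\R^d$. By inner regularity there are disjoint compact sets $K_j\subset B_j$ whose union has $\mu$-measure at least $1-\eta$. As $U$ is convex, there is a Lipschitz map $\zeta:\R^d\to U$ equal to $u^j$ on each $K_j$. Let $y'$ be the trajectory starting from $(s,x')$ under the feedback $\zeta$, and set
\[
q_h(x')=\E\Big[\int_s^{s+h}l\big(r,y'(r),\zeta(y'(r))\big)dr+\psi(s+h,y'(s+h))\Big].
\]
This function is bounded and continuous in $x'$. If we follow a control of the maximizing sequence until time $s$ and use $\zeta$ afterwards, we obtain an element of $\cB$. The Markov property and the weak convergence give $\Pi(s+h)\ge c+\int q_h\,d\mu$, that is,
\begin{equation}\label{quotient}
\frac{\Pi(s+h)-\Pi(s)}{h}\ge\int\frac{q_h(x')-\psi(s,x')}{h}\,\mu(dx').
\end{equation}

If $x'\in B_j$, then $\psi\ge\psi_j$ with equality at $(s,x')$. By It\^o's formula for $\psi_j$, the integrand in \eqref{quotient} is at least
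\[
\frac1h\,\E\int_s^{s+h}\Big(\cL^{\zeta(y'(r))}\psi_j(r,y'(r))+l\big(r,y'(r),\zeta(y'(r))\big)\Big)dr .
\]
This quantity is always at least $-C_2$. For $x'\in K_j$ it converges, as $h\downarrow0$, to $\cL^{u^j}\psi_j(s,x')+l(s,x',u^j)\ge0$. By Fatou's lemma the lower limit in \eqref{Dini} is at least $-C_2\eta$. Since $\eta$ is arbitrary, \eqref{Dini} holds.

A continuous function satisfying \eqref{Dini} is non-decreasing. As $\|\psi-v\|\le\eps$ and $v(T,\cdot)=g$, we conclude that
\[
\sup_{z\in\cB}J(t,x;z)\ge\Pi(T)-\eps\ge\Pi(t)-\eps=\psi(t,x)-\eps\ge v(t,x)-2\eps .
\]
Letting $\eps\to0$ completes the proof.
\end{proof}

\end{document}
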